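# On the limits of local solutions of discretized elliptic control problems with nonmonotone dependence on the control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local solutions of a finite element discretization of a semilinear elliptic control problem. The scalar control enters the state equation nonlinearly, with nondegenerate critical points, and is absent from the objective. Every limit of locally optimal discrete states solves an optimality system in which the local extreme values of the nonlinearity are mixed with measurable weights. Conversely, a solution of this system is such a limit if its adjoint state has no zeros, or if a pointwise convexity condition and one of two structural conditions hold. This determines the limit set exactly for two classes of problems. If, in addition, singular controls are excluded and the meshes have a limit density, an entropy formula gives the exact exponential growth rate of the number of local solutions, counted by their patterns. In two examples, almost all local solutions approach a state that no stationary control produces.

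**Key words.** optimal control, semilinear elliptic equation, local solutions, finite elements, relaxation, entropy

**AMS subject classifications.** 35J61, 49J45, 49K20, 49M25

## 1. Introduction

This paper is concerned with the local solutions of the problem

$$\text{(P)}\qquad \min_{u\in\mathcal U_{ad}}J(u)=\int_\Omega L(x,y_u(x))\,dx,\qquad \mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},$$

where $\alpha<\beta$ are real numbers and $y_u$ solves

$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}$$

Its discretization by piecewise constant controls and continuous piecewise linear states is called $(\mathrm P_h)$. The data are specified in section 2.

Casas and Tröltzsch [5] proved that (P) is solvable and that the states of *global* solutions of $(\mathrm P_h)$ accumulate only at optimal states. They also constructed a checkerboard control that is strictly locally optimal in $L^\infty(\Omega)$ although its adjoint state is constant [5, Example 5.4]. This is possible because $f$ is not monotone in $u$. Since descent methods can only be expected to find local solutions, these two results raise a question: *to which states do the local solutions of $(\mathrm P_h)$ converge, and how many of them are there?*

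Let $f_0(x,y),\dots,f_k(x,y)$ be the local extreme values of $f(x,y,\cdot)$ on $[\alpha,\beta]$, endpoints included. Put $\sigma_j=1$ for a minimum and $\sigma_j=-1$ for a maximum. The answer is expressed by the Neumann system

$$\begin{cases}
Ay=\sum_j\theta_j f_j(x,y),\\
A\varphi=\sum_j\theta_j\,\partial_yf_j(x,y)\,\varphi+\partial_yL(x,y),\\
\theta_j\ge0,\qquad \sum_j\theta_j=1,\qquad \sigma_j\theta_j\varphi\ge0,
\end{cases}\tag{1.2}$$

with measurable weights $\theta_j$. We call its solutions *mixed extremals*. Assuming that the critical points of $f(x,y,\cdot)$ are nondegenerate, we prove the following.

- Every limit of locally optimal discrete states is the state of a mixed extremal (Theorem 3.2).
- A mixed extremal is such a limit if $\varphi$ has no zeros. The same holds under the convexity condition (4.1), provided that the extreme values of $f$ are attained at fixed indices or that $|\{|\varphi|\le t\}|=o(t^{2/3})$ (Theorem 4.1).
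- If $L$ is uniformly monotone in $y$, or sufficiently convex with extreme values attained at fixed indices, the set of locally optimal discrete states converges in the Hausdorff distance to the set of states in (1.2) (Corollary 5.1).
- In these two classes, if singular controls are excluded and the meshes have a limit density, the number of patterns of local solutions grows at an exponential rate equal to the largest entropy of $\theta$ in (1.2) (Theorem 5.2). A pattern records the nearest local extremum on each cell.

For instance, take $-\Delta y+y=u^3-3u$ with $|u|\le3$, a tracking functional with $|y_d|>18$, and uniformly refined meshes with $N_h$ cells. The global solutions approximate the linear problem whose source is bounded by 18. There are $2^{N_h(1+o(1))}$ patterns of local solutions, and all but an exponentially small fraction approximate the linear problem with bound 10.

The approximation of a given strict local solution is well studied for controls appearing linearly. We refer to [1] for problems with a Tikhonov term and to [4, 11] for problems without one. Multiple solutions of tracking problems are constructed in [6, 13] and computed in [9]. Limits of discrete extremals were studied through relaxed controls in [7], and Theorem 3.2 is a result of that kind. Large families of metastable configurations are familiar from chains of bistable springs; see [14] and, for the variational background, [2]. We know of no earlier converse to Theorem 3.2, nor of a counting formula, for elliptic control problems.

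The converse is the main difficulty. As in [12], we minimize in a neighborhood and show that its boundary is not reached. However, the barriers between the local extrema disappear where $\varphi$ vanishes. A cell there can move to another extremum, which displaces the zero set of $\varphi$ and may release further cells. We control this cascade by bounding the decrease of the objective at each release. When $\varphi$ has zeros and the hypotheses of Theorem 4.1 fail, we do not decide whether a mixed extremal is a limit.

## 2. Assumptions and preliminary results

The following three assumptions hold throughout. The first two are essentially those of [5, section 7], with a symmetric operator. We write $f_y,f_u,L_y,\dots$ for partial derivatives and usually omit $x$.

*Assumption 1.* $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygonal or polyhedral domain with boundary $\Gamma$. The operator $Ay=-\sum\partial_j(a_{ij}\partial_iy)+a_0y$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$, $a_0\not\equiv0$. The triangulations $\mathcal T_h$ form a quasi-uniform sequence with $h\to0$.

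*Assumption 2.* $f$ and $L$ are Carathéodory functions of class $C^2$ in $(y,u)$ and $y$, respectively. We have $f_y\le0$, $L(\cdot,0)\in L^1(\Omega)$, and $f(\cdot,0,0),L_y(\cdot,0)\in L^2(\Omega)$. On bounded sets of $(y,u)$, the first and second derivatives of $f$, and $L_{yy}$, are bounded and uniformly continuous in $(y,u)$, uniformly in $x$.

The proof of [5, Theorem 3.3] shows that $\mathcal Y=\{y_u:u\in\mathcal U_{ad}\}$ is compact in $C(\bar\Omega)$.

*Assumption 3.* There is a compact interval $K$, whose interior contains the values of all $y\in\mathcal Y$, such that $f_u$ and $f_{uu}$ are continuous on $\bar\Omega\times K\times[\alpha,\beta]$. On this set, $f_u\ne0$ for $u\in\{\alpha,\beta\}$, and $f_{uu}\neq0$ wherever $f_u=0$.

By the implicit function theorem, the local extremum points of $f(x,y,\cdot)$ are continuous functions

$$\alpha=s_0<s_1(x,y)<\dots<s_k=\beta\quad\text{on }\bar\Omega\times K,$$

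and their types $\sigma_j$ alternate. Set $f_j(y)=f(y,s_j(y))$ and denote derivatives in $y$ by primes. Then $f_j'=f_y(y,s_j)\le0$. Moreover, $f_j''=f_{yy}-f_{yu}^2/f_{uu}$ for $0<j<k$, and $f_j''=f_{yy}$ for $j=0,k$. Thus $f_j''$ is bounded and uniformly continuous in $y$, uniformly in $x$.

Let $\mathcal U_{ad,h}$ consist of the admissible controls with a constant value $u_T$ on each cell $T\in\mathcal T_h$. Let $y_h(u)$ be the continuous piecewise linear Galerkin solution of (1.1). The discrete problem is

$$(\mathrm P_h)\qquad\min_{u\in\mathcal U_{ad,h}}J_h(u)=\int_\Omega L(x,y_h(u))\,dx .$$

The adjoint state $\varphi_u$ solves $A\varphi=f_y(y_u,u)\varphi+L_y(y_u)$. Its Galerkin counterpart, with $y_h(u)$ in place of $y_u$, is $\varphi_h(u)$. All equations carry homogeneous Neumann conditions. Local solutions of (P) are always meant in the sense of $L^\infty(\Omega)$.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. In the proofs, $o(1)$ tends to zero with $h$, uniformly in the controls, the cells, and $x$.

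Let $0\le c\le C_0$, let $w$ solve $Aw+cw=g$, and let $w_h$ be its Galerkin approximation. The standard estimates

$$\|w\|_{H^2(\Omega)}\le C\|g\|_2,\qquad\|w-w_h\|_\infty\le Ch^{2-n/2}\|g\|_2 \tag{2.1}$$

hold uniformly in $c$; see [3, 10]. Together with duality, they give

$$\|w\|_\infty+\|w_h\|_\infty\le C\|g\|_2,\qquad \|w\|_2+\|w_h\|_2\le C\|g\|_1. \tag{2.2}$$

If $g\rightharpoonup0$ in $L^2(\Omega)$, then $w\to0$ in $H^1(\Omega)$, and hence uniformly by (2.1), even if $c$ varies.

By [5, (7.6)] and (2.1),

$$\|y_h(u)-y_u\|_\infty+\|\varphi_h(u)-\varphi_u\|_\infty=o(1).\tag{2.3}$$

Hence all discrete states and adjoint states lie within $o(1)$ of a fixed compact subset of $C(\bar\Omega)$. In particular, their oscillation on a cell is $o(1)$.

**Lemma 2.1.** *Let $u,\tilde u\in\mathcal U_{ad}$ have discrete states $y,\tilde y$ and discrete adjoint states $\varphi,\tilde\varphi$. Put $z=\tilde y-y$. Then*

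$$\|z\|_\infty+\|\tilde\varphi-\varphi\|_\infty\le C\|\tilde u-u\|_2,\qquad\|z\|_2\le C\|\tilde u-u\|_1,\tag{2.4}$$

$$\begin{aligned}J_h(\tilde u)-J_h(u)={}&\int_\Omega[L(\tilde y)-L(y)-L_y(y)z]\,dx\\&+\int_\Omega\varphi\,[f(\tilde y,\tilde u)-f(y,u)-f_y(y,u)z]\,dx.\end{aligned}\tag{2.5}$$

*If $\tilde u=u$ outside one cell $T$, then*

$$J_h(\tilde u)-J_h(u)=\int_T\varphi\,[f(y,\tilde u)-f(y,u)]\,dx+o(1)|T|.\tag{2.6}$$

*The same statements hold for $J$ and the continuous states and adjoint states.*

*Proof.* Subtracting the equations and applying (2.2) gives (2.4). For (2.5), test the adjoint equation with $z$ and the difference of the state equations with $\varphi$. In the last case, the right-hand side of (2.5) equals

$$\int_T\varphi[f(\tilde y,\tilde u)-f(\tilde y,u)]\,dx+O(\|z\|_2^2).$$

Since $\|z\|_2\le C|T|$ and $\|z\|_\infty=o(1)$, we obtain (2.6). ∎

## 3. A necessary condition for limits of local solutions

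Let $\Theta$ be the set of $\theta\in L^\infty(\Omega)^{k+1}$ with $\theta_j\ge0$ and $\sum\theta_j=1$. It is compact and metrizable in the weak\* topology.

For each $\theta\in\Theta$, the two equations in (1.2) have a unique solution $(y_\theta,\varphi_\theta)$ with $y_\theta(\bar\Omega)\subset K$. To see this, extend $s_j(x,\cdot)$ constantly on each side of $K$ and solve the resulting monotone equation. Its right-hand side lies in the interval $f(x,y_\theta(x),[\alpha,\beta])$. Filippov's selection theorem, used as in [5, Theorem 3.3], then gives $y_\theta\in\mathcal Y$.

The observation following (2.2) shows that $\theta\mapsto(y_\theta,\varphi_\theta)$ is continuous into $C(\bar\Omega)^2$. Consequently, the sets

$$\Theta_e=\{\theta\in\Theta:\sigma_j\theta_j\varphi_\theta\ge0\text{ for all }j\},\qquad\Sigma=\{y_\theta:\theta\in\Theta_e\}$$

of weights and states of mixed extremals are compact.

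A *pattern* is a map $\pi:\mathcal T_h\to\{0,\dots,k\}$. We associate with it $\chi^\pi\in\Theta$, where $\chi^\pi_j$ is the indicator function of the cells labeled $j$. The pattern of $u\in\mathcal U_{ad,h}$ assigns to $T$ the smallest index minimizing $|u_T-s_j(x_T,y_h(u)(x_T))|$, where $x_T$ is the barycenter of $T$.

A sequence $\{\pi_h\}$ is *adapted to $\theta$* if $\chi^{\pi_h}\overset{*}{\rightharpoonup}\theta$ and $\int_T\theta_{\pi_h(T)}\,dx>0$ for every cell.

**Lemma 3.1.** *Every $\theta\in\Theta$ has an adapted sequence. For any such sequence, the discrete states and adjoint states of the controls*

$$u^0_T=s_{\pi_h(T)}(x_T,y_\theta(x_T))\tag{3.1}$$

*converge uniformly to $y_\theta$ and $\varphi_\theta$.*

*Proof.* Label the cells independently, giving $T$ the label $j$ with probability $|T|^{-1}\int_T\theta_j\,dx$. For $w\in C(\bar\Omega)$, the mean of $\int\chi^\pi_jw\,dx$ tends to $\int\theta_jw\,dx$, and its variance is at most $\|w\|_\infty^2\sum|T|^2=o(1)$. Thus $\chi^\pi\to\theta$ in probability, and adapted sequences exist.

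For such a sequence, we have in $L^2(\Omega)$

$$f(y_\theta,u^0)\rightharpoonup\sum\theta_jf_j(y_\theta),\qquad f_y(y_\theta,u^0)\rightharpoonup\sum\theta_jf_j'(y_\theta).$$

Subtract the state equations, and then the adjoint equations. The observation following (2.2), together with (2.3), gives the assertion. ∎

**Theorem 3.2.** *Let $u_h$ be local solutions of $(\mathrm P_h)$ with patterns $\pi_h$. There are a subsequence and $\theta\in\Theta_e$ such that $y_h(u_h)\to y_\theta$ and $\varphi_h(u_h)\to\varphi_\theta$ uniformly, and $\chi^{\pi_h}\overset{*}{\rightharpoonup}\theta$ on $\{\varphi_\theta\ne0\}$. The state of every local solution of (P) also belongs to $\Sigma$.*

*Proof.* Along a subsequence, the states $y_h$ and adjoint states $\varphi_h$ converge uniformly to some $y$ and $\varphi$. We may also assume that $\chi^{\pi_h}\overset{*}{\rightharpoonup}\theta$ and that $f(y_h,u_h)\rightharpoonup g$ in $L^2(\Omega)$. Then $Ay=g$.

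Fix $\eta>0$, let $h$ be small, and consider a cell on which $|\varphi|\ge\eta$. We have

$$\frac{\partial J_h}{\partial u_T}=\int_T\varphi_hf_u(y_h,u_T)\,dx.$$

If $u_T=s_j$ with $j\in\{0,k\}$, the sign of this derivative gives $\sigma_j\varphi>0$ on $T$. Otherwise the derivative vanishes, so $u_T=s_j(x,y_h(x))$ for some $x\in T$ and $0<j<k$. The function $z=\partial y_h/\partial u_T$ satisfies $\|z\|_2\le C|T|$ by (2.2). Therefore

$$\begin{aligned}0\le\frac{\partial^2J_h}{\partial u_T^2}&=\int_T\varphi_h(f_{uu}+2f_{yu}z)\,dx+\int_\Omega(L_{yy}+\varphi_hf_{yy})z^2dx\\&=\int_T\varphi_hf_{uu}\,dx+O(|T|^{3/2}).\end{aligned}$$

Since $\sigma_jf_{uu}$ has a uniform positive lower bound near $s_j$, again $\sigma_j\varphi>0$ on $T$. In both cases $\pi_h(T)=j$ and $u_T-s_j(x,y(x))=o(1)$ on $T$.

As $\eta$ is arbitrary, the sign conditions of (1.2) and the identity $g=\sum\theta_jf_j(y)$ hold on $\{\varphi\ne0\}$. On this set, the weak limit of $f_y(y_h,u_h)$ is $\sum\theta_jf_j'(y)$.

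On $\{\varphi=0\}$ we have $\min_jf_j(y)\le g\le\max_jf_j(y)$. We redefine $\theta$ there so that $g=\sum\theta_jf_j(y)$. This affects neither the adjoint equation nor the sign conditions, and (1.2) follows.

Now let $u$ be a local solution of (P). The first-order condition gives $u\in\{s_j(y_u):0\le j\le k\}$ a.e. on $\{\varphi_u\ne0\}$, with the correct type at the endpoints. Let $v$ be the indicator function of the set where $u=s_j(y_u)$ with $0<j<k$ and $\sigma_j\varphi_u<0$. Then $u+tv$ is admissible for small $|t|$. Since $f_uv=0$, the linearized state and $J'(u)v$ vanish. Hence

$$0\le J''(u)v^2=\int_\Omega\varphi_uf_{uu}v\,dx,$$

which forces $v=0$. The set $\{\varphi_u=0\}$ is treated as before. ∎

## 4. Approximation of mixed extremals by local solutions

We now prove the converse.

**Theorem 4.1.** *Let $\theta\in\Theta_e$, $\bar y=y_\theta$, and $\bar\varphi=\varphi_\theta$. Suppose either that $\bar\varphi$ has no zero in $\bar\Omega$, or that*

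$$L_{yy}(\bar y)+\bar\varphi\sum_j\theta_jf_j''(\bar y)\ge\nu>0\quad\text{a.e. in }\Omega\tag{4.1}$$

*and one of the following conditions holds:*

$$\text{there are indices }p^*,q^*\text{ with }f_{p^*}\le f_j\le f_{q^*}\text{ on }\Omega\times K\text{ for all }j,\tag{4.2}$$

$$\lim_{t\searrow0}t^{-2/3}\,|\{|\bar\varphi|\le t\}|=0.\tag{4.3}$$

*Let $\{\pi_h\}$ be adapted to $\theta$ and let $\varepsilon>0$. Then, for all small $h$, $(\mathrm P_h)$ has a local solution $u_h$ with $\|y_h(u_h)-\bar y\|_\infty\le\varepsilon$ whose pattern equals $\pi_h$ on every cell not contained in $\{|\bar\varphi|\le\varepsilon\}$. Moreover, (P) has a local solution $u$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

Under (4.2), the zero set of $\bar\varphi$ is arbitrary and may have positive measure. This condition always holds if $f(x,y,u)=g(x,y)+b(u)$.

The proof uses a family of restricted problems and two lemmas.

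*The restricted problems.* Fix $r>0$ such that

$$s_{j+1}-s_j>4r,\qquad |f_{j+1}-f_j|\ge4r\max|f_u|\quad\text{on }\Omega\times K.$$

Choose $\rho>0$ such that $|y-\bar y(x)|\le2\rho$ implies $y\in K$ and $|s_j(x,y)-s_j(x,\bar y(x))|\le r/4$. For each cell, select $i$ with $\pi_h(T)\in\{i,i+1\}$ and put

$$I_T=[\,s_i(x_T,\bar y(x_T))-r,\ s_{i+1}(x_T,\bar y(x_T))+r\,]\cap[\alpha,\beta].$$

Write $\{i,i+1\}=\{p,q\}$ with $\sigma_p=1$.

Let $h$ be small, $x\in T$, and $|y-\bar y(x)|\le2\rho$. Then $s_p$ and $s_q$ lie in $I_T$, at distance at least $r/2$ from $[\alpha,\beta]\setminus I_T$. The function $f(x,y,\cdot)$ is strictly monotone between them. It is also strictly monotone on each remaining piece of $I_T$, where it varies by less than $(f_q-f_p)/2$. Thus its minimum and maximum over $I_T$ are attained only at $s_p$ and $s_q$. By compactness, for $s\in I_T$ and $j\in\{p,q\}$,

$$f(y,s)-f_j(y)=o(1)\quad\Longrightarrow\quad s-s_j(y)=o(1).\tag{4.4}$$

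Let $S\subset\mathcal T_h$ be a set of *released* cells, identified with its union. Put $I_T^S=[\alpha,\beta]$ for $T\in S$ and $I_T^S=I_T$ otherwise. Define

$$\mathcal C(S)=\{u\in\mathcal U_{ad,h}:u_T\in I_T^S\ \forall T,\ \|y_h(u)-\bar y\|_\infty\le\rho\},\qquad V(S)=\min_{\mathcal C(S)}J_h .$$

For small $h$, these compact sets contain the control $u^0$ of (3.1), whose discrete state and adjoint state we denote by $y^0,\varphi^0$. Let $u^S$ be a minimizer, with state $y^S$ and adjoint state $\varphi^S$. All $o(1)$ terms below are uniform in $S$.

We call a pair $(S,u)$ with $u\in\mathcal C(S)$ *almost extremal* if its discrete state and adjoint state satisfy

$$\varphi f(y,u)\le\varphi f(y,s)+o(1)\quad\text{a.e. in }T,\quad\forall s\in I_T^S,\ \forall T.\tag{4.5}$$

The error bound in (4.5) is fixed so as to cover the following two cases.

- The pair $(\emptyset,u^0)$ is almost extremal. This follows from Lemma 3.1, because adaptedness and (1.2) give
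$$\sigma_{\pi_h(T)}\bar\varphi\ge-o(1)\quad\text{on }T.\tag{4.6}$$
- The pair $(S,u^S)$ is almost extremal if $\|y^S-\bar y\|_\infty\le\rho/2$. Indeed, replacing $u_T^S$ by any $s\in I_T^S$ is then feasible by (2.4). The integrand in (2.6) has oscillation $o(1)$ on $T$, since $f_u$ is continuous.

A cell is *regular* if $T\notin S$ or if (4.2) holds. On a released regular cell we take $(p,q)=(p^*,q^*)$. On every regular cell,

$$\Psi(t,\varphi):=\min_{s\in I_T^S}\varphi f(t,s)=\varphi^+f_p(t)-\varphi^-f_q(t)\qquad\text{for }|t-\bar y|\le2\rho .$$

For an almost extremal pair, the function $t\mapsto\varphi f(t,u)-\Psi(t,\varphi)$ is nonnegative on $[y-\rho,y+\rho]$, has a bounded second derivative, and is $o(1)$ at $t=y$. Its derivative at $y$ is therefore $o(1)$. Hence, on regular cells,

$$\varphi f(y,u)=\Psi(y,\varphi)+o(1),\qquad\varphi f_y(y,u)=\Psi_y(y,\varphi)+o(1).\tag{4.7}$$

Finally, for $\eta\in(0,1)$, put $Z=\{|\bar\varphi|\le3\eta\}$. Set $\tau=0$ if (4.2) holds and $\tau=|Z|^{1/2}$ otherwise. The constants $C$ below do not depend on $\eta$, $h$, or $S$.

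**Lemma 4.2.** *Assume (4.1), and let $\rho$ and $\eta$ be sufficiently small. Let $(S,u)$ be almost extremal, with $S\subset Z$ and $\|\varphi-\bar\varphi\|_\infty\le2\eta$. If $\tilde S\supset S$ contains at most one additional cell and $\tilde u\in\mathcal C(\tilde S)$, then*

$$J_h(\tilde u)\ge J_h(u)+\frac\nu8\|\tilde y-y\|_2^2-C\eta^2\tau^2-o(1).\tag{4.8}$$

*Proof.* We estimate the integrands in (2.5). The additional cell contributes $O(|T|)=o(1)$. Let $\omega$ be a common modulus of continuity in $y$ of $L_{yy}$ and the $f_j''$. The first integrand is at least $\frac12(L_{yy}(\bar y)-\omega(\rho))z^2$.

On a regular cell, (4.7) bounds the second integrand from below by

$$\Psi(\tilde y,\varphi)-\Psi(y,\varphi)-\Psi_y(y,\varphi)z-o(1)=\tfrac12\Psi_{yy}(\xi,\varphi)z^2-o(1),$$

where $|\xi-\bar y|\le\rho$. Moreover,

$$\Psi_{yy}(\xi,\varphi)\ge\bar\varphi f''_{\pi_h(T)}(\bar y)-C(\eta+\omega(\rho))-o(1).$$

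For $T\notin S$ this follows from (4.6). For $T\in S$ it holds because $|\varphi|,|\bar\varphi|\le5\eta$ there.

A cell that is not regular lies in $Z$. By (4.5), the second integrand is at least $-C\eta|z|-o(1)$ on it. Summing over the cells gives

$$\begin{aligned}J_h(\tilde u)-J_h(u)\ge{}&\frac12\int_\Omega\Big[L_{yy}(\bar y)+\bar\varphi\sum_j\chi_j^{\pi_h}f_j''(\bar y)-C(\eta+\omega(\rho))\Big]z^2dx\\&-C\eta\tau\|z\|_2-o(1).\end{aligned}$$

The functions $z$ lie within $o(1)$ of the compact set $\mathcal Y-\mathcal Y$. We may therefore replace $\chi^{\pi_h}$ by $\theta$ at the cost of a uniform $o(1)$. If $C(\eta+\omega(\rho))\le\nu/2$, then (4.1) and Young's inequality yield (4.8). ∎

**Lemma 4.3.** *Let $(S,u)$ and $(\tilde S,\tilde u)$ be almost extremal. Suppose that every cell outside a union of cells $D$ is regular and satisfies $I_T^S=I_T^{\tilde S}$. Then*

$$\|\tilde\varphi-\varphi\|_\infty\le C\big(\|\tilde y-y\|_2+\|\varphi\|_{L^2(D)}\big)+o(1).\tag{4.9}$$

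*Proof.* We can write

$$\tilde\varphi f_y(\tilde y,\tilde u)-\varphi f_y(y,u)=-c(\tilde\varphi-\varphi)+R,\qquad0\le c\le C.$$

On $D$, take $c=-f_y(\tilde y,\tilde u)$, so that $|R|\le C|\varphi|$. Outside $D$, both pairs satisfy (4.7) with the same $\Psi$. The function $\Psi_y$ is Lipschitz in both arguments and nonincreasing in $\varphi$, because $f_p',f_q'\le0$. So we can choose $c$ there such that $|R|\le C|\tilde y-y|+o(1)$. Now subtract the adjoint equations and apply (2.2). ∎

*Proof of Theorem 4.1.* In Steps 1–3 we assume (4.1) and either (4.2) or (4.3).

*Step 1. The parameters.* Fix $\rho$ as in Lemma 4.2 and define $e(\eta)\ge0$ by

$$e(\eta)^2=(\eta^3+\eta\tau)|Z|+\eta^2\tau^2+\|\bar\varphi\|_{L^2(Z)}^2 .$$

As $\eta\to0$, we have $\tau\to0$ and $e(\eta)/\eta\to0$. Indeed, either $\tau=0$, or $\tau|Z|/\eta=|Z|^{3/2}/\eta\to0$ by (4.3). The last term is at most $9\eta^2|\{0<|\bar\varphi|\le3\eta\}|$, and this measure tends to zero.

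We fix a small $\eta\le\varepsilon/3$ and then take $h$ small. By the compactness of $\mathcal Y$ and (2.3), we may assume that every discrete state satisfies

$$\|y-\bar y\|_2\le2\eta\quad\Longrightarrow\quad\|y-\bar y\|_\infty\le\min\{\varepsilon,\rho/2\}.\tag{4.10}$$

*Step 2. Releasing the cells.* Start with $S=\emptyset$. As long as some cell $T\notin S$ contains a point where $|\varphi^S|<\eta^3$, add one such cell to $S$. We prove by induction that

$$S\subset Z,\qquad\|y^S-\bar y\|_2+\|\varphi^S-\bar\varphi\|_\infty\le\eta,\qquad V(\emptyset)-V(S)\le C_1(\eta^3+\eta\tau)|S|,\tag{4.11}$$

with a constant $C_1$ determined below.

Applying Lemma 4.2 to $(\emptyset,u^0)$ and $\tilde u=u^\emptyset$ gives

$$J_h(u^0)-V(\emptyset)+\frac\nu8\|y^\emptyset-y^0\|_2^2\le C\eta^2\tau^2+o(1).\tag{4.12}$$

Since $J_h(u^0)\ge V(\emptyset)$, (4.10) shows that $(\emptyset,u^\emptyset)$ is almost extremal. Lemma 4.3 with $D=\emptyset$ now gives (4.11) for $S=\emptyset$.

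Suppose that (4.11) holds for $S$, and let $\tilde S=S\cup\{T\}$ be the next set. On $T$ we have $|\bar\varphi|\le\eta+\eta^3+o(1)$, so $\tilde S\subset Z$. Since $V(\tilde S)\le V(S)$, Lemma 4.2 for $(S,u^S)$ yields

$$\|y^{\tilde S}-y^S\|_2\le C\eta\tau+o(1)\le\eta .$$

By (4.10), the pair $(\tilde S,u^{\tilde S})$ is almost extremal. We apply Lemma 4.3 with $D=T$ if (4.2) holds, and with $D=\tilde S$ otherwise. This gives

$$\|\varphi^{\tilde S}-\varphi^S\|_\infty\le C\eta\tau+o(1)\le\eta .$$

In particular, $|\varphi^{\tilde S}|\le\eta^3+C\eta\tau+o(1)$ on $T$.

Replace the value of $u^{\tilde S}$ on $T$ by any point of $I_T$. By (2.4) and (4.10), the new control belongs to $\mathcal C(S)$. Hence (2.6) implies

$$V(S)-V(\tilde S)\le C_1(\eta^3+\eta\tau)|T| .$$

Here the error $o(1)|T|$ has been absorbed into $\eta^3|T|$, so $C_1$ is the same at every step. This proves the last inequality in (4.11) for $\tilde S$.

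Since $\|\varphi^{\tilde S}-\bar\varphi\|_\infty\le2\eta$, Lemma 4.2 also applies to $(\tilde S,u^{\tilde S})$, with competitor $u^0$. Using (4.12) and the inequality just proved, we obtain

$$\frac\nu8\|y^{\tilde S}-y^0\|_2^2\le J_h(u^0)-V(\tilde S)+C\eta^2\tau^2+o(1)\le Ce(\eta)^2+o(1).$$

Lemma 4.3 for $(\emptyset,u^0)$ and $(\tilde S,u^{\tilde S})$, with $D=\tilde S\subset Z$, then gives

$$\|y^{\tilde S}-\bar y\|_2+\|\varphi^{\tilde S}-\bar\varphi\|_\infty\le Ce(\eta)+o(1)\le\eta .$$

This completes the induction.

*Step 3. The final control.* The procedure stops after finitely many steps. Then $|\varphi^S|\ge\eta^3$ on every cell $T\notin S$. By (4.4) and (4.5), $u^S_T$ is within $o(1)$ of $s_p$ or $s_q$, and so has distance at least $r/4$ from $[\alpha,\beta]\setminus I_T$. The state constraint in $\mathcal C(S)$ is inactive by (4.10). Therefore $\mathcal C(S)$ is a neighborhood of $u^S$ in $\mathcal U_{ad,h}$, and $u^S$ is a local solution of $(\mathrm P_h)$.

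If $T\not\subset Z$, then $T\notin S$, and (4.6) and (4.11) give $\sigma_{\pi_h(T)}\varphi^S\ge\eta$ on $T$. Thus the pattern of $u^S$ takes the value $\pi_h(T)$ there.

*Step 4. The case without zeros.* Suppose that $\bar\varphi>0$ on $\bar\Omega$; the negative case is symmetric. All labels of $\pi_h$ then correspond to minima. Replace $I_T$ by $[u_T^0-t,u^0_T+t]\cap[\alpha,\beta]$ and drop the state constraint. By (2.4), for a small fixed $t\le r$, the adjoint states of all these controls have a common positive lower bound.

Let $u$ be a minimizer, with state $y$, and put $m(x,\cdot)=\min_{s\in I_T}f(x,\cdot,s)$ for $x\in T$. From (2.6) we get $f(y,u)=m(y)+o(1)$. Also $f(y^0,u^0)=m(y^0)+o(1)$. Since $m$ is Lipschitz and nonincreasing, (2.2) gives $\|y-y^0\|_\infty=o(1)$. By (4.4), $\|u-u^0\|_\infty=o(1)$. Hence $u$ is a local solution with pattern $\pi_h$.

*Step 5. The continuous problem.* Repeat Steps 1–4 with $J,y_u,\varphi_u$ and measurable controls satisfying $u(x)\in I_T^S$ on $T$. Two facts need a different justification: the existence of the minimizers, and (4.5).

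A cellwise affine substitution transforms the intervals into $[\alpha,\beta]$ and preserves Assumption 2. The set of states is therefore compact, and the minimizers exist. When the state constraint is inactive, a minimizer is locally optimal in $L^2(\Omega)$ for the transformed problem. Pontryagin's principle [5, Theorem 4.1] then gives (4.5) without an error term.

All remaining estimates are unchanged. The final control stays at a uniform distance from the artificial control bounds, so it is locally optimal in $L^\infty(\Omega)$. ∎

## 5. The limit set and the number of local solutions

Put $M^*=\sup_{u\in\mathcal U_{ad}}\|\varphi_u\|_\infty$. We consider two classes of problems, where $\nu>0$ is a constant.

**(H1)** Either $L_y\ge\nu$ on $\Omega\times K$, or $L_y\le-\nu$ on $\Omega\times K$.

**(H2)** Condition (4.2) holds, and $L_{yy}\ge\nu+M^*\max_j|f_j''|$ on $\Omega\times K$.

Class (H1) puts no further restriction on $f$. Class (H2) contains all quadratic tracking problems with $f=g(x)+b(u)$, and it allows sign changes of the adjoint state as well as singular controls.

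**Corollary 5.1.** *Assume (H1) or (H2). Then the set of states of local solutions of $(\mathrm P_h)$ converges to $\Sigma$ in the Hausdorff distance of $C(\bar\Omega)$. Moreover, $\Sigma$ is the closure of the set of states of local solutions of (P).*

*Proof.* Under (H1), comparison with constants bounds every $\varphi_\theta$ away from zero. Under (H2), Lemma 3.1 and (2.3) give $\|\varphi_\theta\|_\infty\le M^*$, so (4.1) holds. Thus Theorem 4.1 applies to every $\theta\in\Theta_e$. Combine it with Theorem 3.2 and the compactness of $\Sigma$. ∎

Local solutions need not be isolated, so we count their patterns. For $B\subset C(\bar\Omega)$, let $\mathcal N_h(B)$ be the number of distinct patterns of local solutions of $(\mathrm P_h)$ with state in $B$. Put $\mathcal N_h=\mathcal N_h(C(\bar\Omega))$.

Let $N_h$ be the number of cells, and set $d_h=1/(N_h|T|)$ on $T$. We require

$$d_h\to d\quad\text{in }L^1(\Omega),\tag{5.1}$$

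$$L_y(x,y(x))\ne0\quad\text{a.e. in }\Omega,\text{ for every }y\in\mathcal Y.\tag{5.2}$$

Condition (5.1) holds for uniform refinements of a fixed mesh. Condition (5.2) excludes singular controls. Indeed, $\varphi_\theta\in H^2(\Omega)$ satisfies $A\varphi_\theta=0$ a.e. on its zero set, so the adjoint equation shows that this set is null. Define the entropy

$$E(\theta)=-\int_\Omega d(x)\sum_j\theta_j\log\theta_j\,dx .$$

**Theorem 5.2.** *Assume (H1) or (H2), together with (5.1) and (5.2). For open $O\subset C(\bar\Omega)$ and closed $F\subset C(\bar\Omega)$,*

$$\liminf_{h\to0}\frac{\log\mathcal N_h(O)}{N_h}\ge\sup\{E(\theta):\theta\in\Theta_e,\ y_\theta\in O\},\tag{5.3}$$

$$\limsup_{h\to0}\frac{\log\mathcal N_h(F)}{N_h}\le\sup\{E(\theta):\theta\in\Theta_e,\ y_\theta\in F\}.\tag{5.4}$$

*In particular, $N_h^{-1}\log\mathcal N_h\to E^*:=\max_{\Theta_e}E$. Let $\Sigma^*$ be the set of states of the maximizers. For every $\varepsilon>0$ there is $c>0$ such that, for small $h$,*

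$$\mathcal N_h(\{y:\operatorname{dist}(y,\Sigma^*)\ge\varepsilon\})\le e^{-cN_h}\mathcal N_h.\tag{5.5}$$

*Proof.* We combine Theorems 3.2 and 4.1 with the counting argument behind Sanov's theorem [8].

*Lower bound.* Let $\theta\in\Theta_e$ with $y_\theta\in O$, and let $\mathbb P$ be the law of the random pattern in Lemma 3.1. The mean of $-N_h^{-1}\log\mathbb P(\pi)$ tends to $E(\theta)$. Its variance is $O(1/N_h)$, because $t\log^2t$ is bounded on $[0,1]$.

Hence there are sets of patterns $\mathcal P_h$ with $\mathbb P(\mathcal P_h)\to1$ and two further properties. Every sequence $\pi_h\in\mathcal P_h$ is adapted to $\theta$, and every member of $\mathcal P_h$ has probability at most $e^{-N_h(E(\theta)-o(1))}$. It follows that

$$\#\mathcal P_h\ge e^{N_h(E(\theta)-o(1))}.$$

Fix a small $\varepsilon>0$. For small $h$, the conclusion of Theorem 4.1 holds for all $\pi\in\mathcal P_h$ at once, since otherwise an adapted sequence would violate it. The resulting states lie in $O$.

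By quasi-uniformity, at most $n_h=CN_h|\{|\varphi_\theta|\le\varepsilon\}|$ cells are contained in $\{|\varphi_\theta|\le\varepsilon\}$. So at most $(k+1)^{n_h}$ members of $\mathcal P_h$ lead to the same pattern. Letting $h\to0$ and then $\varepsilon\to0$ proves (5.3).

*Upper bound.* For $\vartheta\in\Theta$ with continuous positive components on $\bar\Omega$, put

$$E_\vartheta(\theta)=-\int_\Omega d\sum_j\theta_j\log\vartheta_j\,dx.$$

Then $E=\inf_\vartheta E_\vartheta$. One inequality is Jensen's. For the other, approximate $(1-t)\theta+t/(k+1)$ by continuous weights and let $t\to0$. In particular, $E$ is weak\* upper semicontinuous.

Let $\lambda$ exceed the right-hand side of (5.4). The compact set $\{\theta\in\Theta_e:y_\theta\in F\}$ is covered by finitely many open sets $\{E_\vartheta<\lambda\}$. By Theorem 3.2 and (5.2), for small $h$ they contain $\chi^\pi$ for every pattern counted by $\mathcal N_h(F)$. If $E_\vartheta(\chi^\pi)<\lambda$, then (5.1) gives

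$$\prod_T\vartheta_{\pi(T)}(x_T)\ge e^{-N_h(\lambda+o(1))}.$$

These products sum to one over all patterns. Each set of the cover therefore contains at most $e^{N_h(\lambda+o(1))}$ patterns, and (5.4) follows.

For the closed set in (5.5), compactness and upper semicontinuity make the right-hand side of (5.4) strictly smaller than $E^*$. This proves (5.5). ∎

When $f(x,y,\cdot)$ has as many local minima as local maxima, the growth rate does not depend on the objective.

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, let $k+1=2\ell$. Denote by $\underline f$ the arithmetic mean of the $\ell$ local minimum values $f_j$, and by $\overline f$ that of the $\ell$ local maximum values. Then $E^*=\log\ell$, and $\Sigma^*$ consists of the states of the stationary controls of*

$$\min\int_\Omega L(x,y)\,dx,\qquad Ay=(1-v)\underline f(x,y)+v\overline f(x,y),\qquad0\le v\le1.\tag{5.6}$$

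*Proof.* Let $\theta\in\Theta_e$. Since $\varphi_\theta\ne0$ a.e., at most $\ell$ weights are positive at almost every point. Thus $E(\theta)\le\log\ell$, with equality exactly when these weights all equal $1/\ell$.

Pairing adjacent extrema shows that $\underline f<\overline f$. The first-order condition for (5.6) therefore says that $v=0$ where $\varphi>0$ and $v=1$ where $\varphi<0$. So its stationary controls correspond exactly to the mixed extremals with equal weights. At least one exists, because (5.6) minimizes a continuous function over a compact convex subset of $\Theta$. ∎

## 6. Examples

In both examples the meshes are uniformly refined.

*Example 6.1 (a cubic nonlinearity).* Consider

$$\min\frac12\|y-y_d\|_2^2,\qquad-\Delta y+y=u^3-3u,\qquad|u|\le3,$$

with $y_d\in L^2(\Omega)$ and $|y_d|>18$ a.e. The local minimum values are $-18$ and $-2$, and the local maximum values are $2$ and $18$. All states satisfy $|y|\le18$, so (H2) and (5.2) hold. If $y_d$ is a large multiple of a $\pm1$-valued function with mean zero, every adjoint state changes sign.

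Let $\hat y_t$ be the unique optimal state for the same objective and the linear equation $-\Delta y+y=g$, $|g|\le t$. For $2\le t\le18$, its source is $g_t=-t\operatorname{sign}\varphi$, and hence $\hat y_t\in\Sigma$. We obtain the following picture.

- The states of the global solutions converge to $\hat y_{18}$.
- There are $2^{N_h(1+o(1))}$ patterns of local solutions, and $\Sigma^*=\{\hat y_{10}\}$ by Corollary 5.3.
- The largest objective value in $\Sigma$ is attained at $\hat y_2$. Indeed, the source $g$ of any mixed extremal satisfies $g\le-2$ where $\varphi>0$ and $g\ge2$ where $\varphi<0$. Thus $\int\varphi(g_2-g)\,dx\ge0$, and the claim follows by convexity.

The adjoint state of any control is nonzero a.e. A control satisfying the first-order condition of (P) therefore takes only the values $\pm1,\pm3$, and its source takes only the values $\pm2,\pm18$. Hence no stationary control produces $\hat y_t$ for $2<t<18$. This includes the typical limit $\hat y_{10}$.

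*Example 6.2 (the checkerboard problem).* We return to [5, Example 5.4], with the reference state equal to one. There $\Omega=(0,2\pi)^2$, $A=-\Delta+1$, $|u|\le1$, and

$$L=(y-2-e^{-1})^2,\qquad f=e^{-y}u^2+2e^{u-2}+e_\Omega(x),$$

where $e_\Omega$ takes the values $1-3e^{-1}$ and $1-e^{-1}-2e^{-3}$.

The constants $-1/2$ and $7/4$ are a subsolution and a supersolution for every control. Assumption 3 and (H1) therefore hold with $K=[-1,2]$ and $k=2$. The function $f$ is strictly convex in $u$, both endpoints are local maxima, and all adjoint states are uniformly negative.

For small $h$, the derivative formulas in the proof of Theorem 3.2 show that the local solutions of $(\mathrm P_h)$ are exactly the $2^{N_h}$ controls with values $\pm1$. By Corollary 5.1, their limits are exactly the solutions of

$$-\Delta y+y=e^{-y}+e_\Omega+g,\qquad 2e^{-3}\le g(x)\le2e^{-1}.$$

Such a state belongs to a stationary control of (P) only if $g$ equals one of its two bounds almost everywhere. The optimal state corresponds to $g\equiv2e^{-1}$. By Theorem 5.2, all but an exponentially small fraction of the discrete local solutions approach the state with $g\equiv e^{-1}+e^{-3}$.
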